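\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Full-State Steering and Hypercyclicity of $I+W$\\
for Bilateral Shifts with Convergent Geometric Means\\[0.5em]
\rule{0.85\textwidth}{0.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A problem of Salas and Shkarin asks for which bilateral weighted shifts $W$ the operator $I+W$ is hypercyclic. We answer it whenever the geometric means of the weights converge on both sides to limits that are not both zero, except for at most one positive multiple of each such shift. The essential case is that of a common limit $r>0$. There $I+W$ is hypercyclic if $r+2\cos\tau<0$ and is not if $r+2\cos\tau>0$, where $\tau$ is the infimum of the exponential types of nonzero entire functions dominated on the integers by the normalized weight products. In the first case, vanishing initial controls steer any finite block of coordinates exactly, and the full state asymptotically. In the second, every orbit starting outside a hyperplane escapes exponentially. For slowly varying convergent weights we compute $\tau$ from the sums $\sum_{k\le N}k^{-1}\log(w_k/w_{-k})$.
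\end{abstract}

\section{Introduction}

Salas characterized the hypercyclic bilateral weighted shifts in terms of their weights, and he proved that adding the identity to a unilateral weighted backward shift always gives a hypercyclic operator \citep{Salas}. For a bilateral shift $W$, the operator $I+W$ is sometimes hypercyclic and sometimes not. The problem of deciding which is due to Salas, as recorded in \citep{GEP}. It was also posed by Shkarin in \citep[Problem~4.4]{ShkarinCyclic} and \citep[Problem~13.25]{Shkarin}. Examples and Baire category results are known \citep{Shkarin,LiLiao}, but, as noted in \citep{LiLiao}, they do not give a characterization. The standard sufficient conditions ask for many eigenvectors \citep{GS} or for dense local spectral subspaces \citep{FMM}.

Our starting point is the finite-dimensional version of this operator studied by Puig \citep{Puig}. For a wrapped shift of spectral radius $r$, a mode of $I+W$ with angle $\theta$ expands when $r+2\cos\theta>0$. Puig shows that expanding modes, under an arithmetic condition, allow an output to be steered exactly by vanishing perturbations of the initial state. He also shows that the full state then diverges. On the bilateral lattice the angles fill a circle, and one can ask whether exact output steering can be combined with convergence of the full state. This property implies hypercyclicity, and its dual form is an inequality for sequences that we can analyze.

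We assume that the geometric means of the weights converge on each side of the origin. When the two limits differ, eigenvectors essentially decide the question. When they have a common value $r>0$, the answer depends on the subexponential part of the weight products. We show that this dependence passes through a single angle $\tau\in[0,\pi]$, the infimum of the exponential types of nonzero entire functions dominated by these products. If
\[
r+2\cos\tau<0,
\]
then full-state steering holds and $I+W$ is weakly mixing. If the opposite strict inequality holds, then $I+W$ is not hypercyclic. No monotonicity, smoothness or lower bound on the weights is required. The main step joins band-limited functions, each of which satisfies the required bound on a finite window only, into one entire function.

The definition of $\tau$ is a version of the multiplier problem of Beurling and Malliavin \citep{BM}. Entire functions under such majorants were used for translation-invariant subspaces by Domar \citep{Domar}. For slowly varying convergent weights we evaluate $\tau$ explicitly. In particular, if these weights tend to $r\in(0,2)$ and $w_k-w_{-k}$ eventually has constant sign, then $I+W$ is hypercyclic exactly when $\sum_{k\ge1}(w_k-w_{-k})/k=+\infty$.

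We do not solve the problem for all weights. We leave open the case of equality in our criteria, and the weights whose geometric means either fail to converge or tend to zero on both sides. The last class contains the compact shifts.

\begin{definition}[Regular and balanced shifts]
Let $Z$ be $\ell^p(\mathbb Z)$, $1\le p<\infty$, or $c_0(\mathbb Z)$, over $\mathbb R$ or $\mathbb C$, with canonical basis $(e_k)$. For bounded positive weights $(w_k)$, put
\[
We_k=w_ke_{k-1},\qquad R=I+W.
\]
We call $W$ regular if the limits
\[
r_+=\lim_{k\to\infty}(w_1\cdots w_k)^{1/k},
\qquad
r_-=\lim_{k\to\infty}(w_{-1}\cdots w_{-k})^{1/k}
\]
exist and are not both zero. A regular shift is balanced if $r_+=r_-$.
\end{definition}

Arbitrary nonzero weights reduce to their moduli by a diagonal isometry. Define the cumulative multipliers $\Omega_k$ by
\[
\Omega_0=1,\qquad \Omega_k=w_k\Omega_{k-1}\quad(k\in\mathbb Z).
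\]
Recall that $R$ is hypercyclic if it has a dense orbit, and weakly mixing if $R\oplus R$ is hypercyclic.

\section{Full-State Steering Geometry}

\paragraph{Outputs and controls.}
For $K\ge0$, let $P_K$ be the coordinate projection onto $Y_K=\operatorname{span}\{e_k:|k|\le K\}$. The next definition adapts the Steering Criterion of \citep{Puig}. Controls may use all of $\ker P_K$, and in return the unobserved part of the final state must tend to zero.

\begin{definition}[Full-State Steering Criterion]
The operator $R$ satisfies the Full-State Steering Criterion along a strictly increasing sequence $(n_j)$ if, for every $K$, there are linear maps $Q_j,S_j:Y_K\to\ker P_K$, defined for large $j$, such that $\|Q_j\|,\|S_j\|\to0$ and, for all $u,v\in Y_K$,
\[
P_KR^{n_j}(u+Q_ju+S_jv)=v,
\qquad
R^{n_j}(u+Q_ju+S_jv)\longrightarrow v.
\]
\end{definition}

The criterion gives $R^{n_j}U\cap V\ne\emptyset$ for all large $j$ whenever $U,V$ are nonempty open sets. It therefore implies weak mixing, by Birkhoff's transitivity theorem \citep{BayartMatheron}. For $\ell\in Z^*$ write $\ell_k=\ell(e_k)$, and set
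\[
\varepsilon_n(k)=\sup\bigl\{|\ell_k|+|(R^{*n}\ell)_k|:\ \|\ell\|+\|R^{*n}\ell\|\le1\bigr\}.
\]

\begin{theorem}[Dual characterization]
\label{thm:dual}
For a strictly increasing sequence $(n_j)$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $R$ satisfies the Full-State Steering Criterion along $(n_j)$.
\item[\rm(ii)] The distance from each $(u,v)\in Z\times Z$ to the graph of $R^{n_j}$ tends to zero.
\item[\rm(iii)] $\varepsilon_{n_j}(k)\to0$ for every $k\in\mathbb Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Give $Z\times Z$ the maximum norm. By the Hahn--Banach theorem, the distance in (ii) is the supremum of $|(R^{*n_j}\ell)(u)-\ell(v)|$ over $\|\ell\|+\|R^{*n_j}\ell\|\le1$. Finitely supported vectors are dense, so (ii) and (iii) are equivalent, and (i) implies (ii).

Assume (ii) and fix $K$. Choosing approximants on a basis gives linear maps $L_j:Y_K^2\to Z$ such that $(L_j,R^{n_j}L_j)$ tends to the inclusion of $Y_K^2$ in $Z^2$. Then $B_j=(P_KL_j,P_KR^{n_j}L_j)$ tends to the identity of $Y_K^2$. For large $j$, the formula $L_jB_j^{-1}(u,v)=u+Q_ju+S_jv$ defines the maps required in (i).
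\end{proof}

\paragraph{Dual coordinates.}
Fix $r>0$ and put
\[
M_k=r^k/\Omega_k.
\]
In the coordinates $\psi_k=M_k\ell_k$, the adjoint $R^*$ becomes
\[
(D\psi)_k=\psi_k+r\psi_{k-1},
\]
and the norm satisfies
\[
\sup_k\frac{|\psi_k|}{M_k}\le\|\ell\|\le\|\psi\|_M:=\sum_k\frac{|\psi_k|}{M_k}.
\]
With $\widehat\psi(\theta)=\sum_k\psi_ke^{ik\theta}$, the operator $D$ is multiplication by $\lambda(\theta)=1+re^{i\theta}$. We have $|\lambda(\theta)|>1$ exactly when $r+2\cos\theta>0$.

\paragraph{Exponential escape.}
We say that $R$ has \emph{exponential escape} if there are $c>0$ and a closed hyperplane such that every $u$ outside it satisfies $\liminf_ne^{-cn}\|R^nu\|>0$. This excludes hypercyclicity, since the vectors with dense orbit would form a dense set. Exponential escape holds as soon as there are complex sequences $\psi$ and $\phi^{(n)}$ with
\begin{equation}
\label{eq:escape}
0<\|\psi\|_M<\infty,\qquad
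\|\phi^{(n)}\|_M=O(e^{-cn}),\qquad
\|D^n\phi^{(n)}-\psi\|_M\to0.
\end{equation}
Indeed, the corresponding complex-valued functionals satisfy $\ell^{(n)}(R^nu)\to\ell(u)$ with $\|\ell^{(n)}\|=O(e^{-cn})$, and $\ker\ell$ lies in a closed hyperplane.

To produce such sequences, we invert $D^n$ approximately on an expanding arc.

\begin{lemma}[Approximate inverses]
\label{lem:inverse}
Let $0<\sigma_1\le\pi$ and $r+2\cos\sigma_1>0$. There are $C,\gamma>0$ and trigonometric polynomials $a_n,b_n$, of degree at most $Cn$ and modulus at most $e^{Cn}$, such that
\[
1=\lambda^na_n+b_n,
\qquad
|a_n(\theta)|+|b_n(\theta)|\le3e^{-\gamma n}\quad(|\theta|\le\sigma_1).
\]
If $r>2$, they can be chosen without positive frequencies.
\end{lemma}

\begin{proof}
Choose a trigonometric polynomial $a$ such that $b=1-\lambda a$ has modulus at most $1/16$ on $[-\sigma_1,\sigma_1]$. Expanding $1=(\lambda a+b)^{2n}$ gives the identity with
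\[
a_n=a^n\sum_{j=n}^{2n}\binom{2n}{j}(\lambda a)^{j-n}b^{2n-j},
\qquad
b_n=\sum_{j=0}^{n-1}\binom{2n}{j}(\lambda a)^jb^{2n-j}.
\]
On the arc, $|b_n|\le2^{-n}$ and hence $|a_n|\le2|\lambda|^{-n}$. The global bounds follow from the formulas. If $r>2$, take for $a$ a partial sum of $1/\lambda=\sum_{j\ge1}(-1)^{j-1}r^{-j}e^{-ij\theta}$. Then $a$, $\lambda a$ and $b$ have no positive frequencies.
\end{proof}

\section{Eigenvector Steering for Unbalanced Shifts}

The unbalanced case is essentially the eigenvector criterion of Godefroy and Shapiro \citep{GS}. We include it to cover all regular shifts.

\begin{theorem}[Unbalanced shifts]
\label{thm:unbalanced}
Let $W$ be regular.
\begin{enumerate}
\item[\rm(i)] If $r_-<\min(2,r_+)$, then $R$ satisfies the Full-State Steering Criterion along $n_j=j$.
\item[\rm(ii)] If $r_->\min(2,r_+)$, then $R$ has exponential escape.
\end{enumerate}
\end{theorem}

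\begin{proof}
For (i), we may work over $\mathbb C$ and take real parts afterwards. For $r_-<|z|<r_+$, the vector $(z^k/\Omega_k)_k$ is an eigenvector of $R$ with eigenvalue $1+z$. This annulus meets both $\{|1+z|<1\}$ and $\{|1+z|>1\}$. By uniqueness of Laurent expansions, the eigenvectors from each of the two parts span a dense subspace. If $u$ is in the first subspace, then $R^nu\to0$. If $v$ is in the second, then $v=R^nv_n$ with $v_n\to0$. Thus $u+v_n\to u$ and $R^n(u+v_n)\to v$, and Theorem~\ref{thm:dual} applies.

For (ii), suppose first that $r_+<t<r_-$. The summable sequence $\ell_k=\Omega_kt^{-k}$ satisfies $R^*\ell=(1+t)\ell$, which gives exponential escape. Suppose next that $r_->2$, and take $r=r_-$. Then $\log M_k=o(|k|)$ as $k\to-\infty$. Apply Lemma~\ref{lem:inverse} with $\sigma_1=\pi$. The coefficients of $a_n$ and $b_n$ are $O(e^{-\gamma n})$ and are supported in $[-Cn,0]$. Hence \eqref{eq:escape} holds with $\widehat{\phi^{(n)}}=a_n$ and $\widehat\psi=1$.
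\end{proof}

\section{Exponential-Type Steering for Balanced Shifts}

From now on $W$ is balanced and $r=r_+=r_->0$. Then
\[
\mu(t):=\log(2t+1)+\max_{|k|\le t}|\log M_k|=o(t).
\]
The exponential type of an entire function $f$ is $\limsup_{|z|\to\infty}|z|^{-1}\log|f(z)|$.

\begin{definition}[Type of a balanced shift]
An entire function $f\not\equiv0$ is admissible if $|f(k)|\le M_k$ for every $k\in\mathbb Z$. The type $\tau=\tau(W)$ is the infimum of the exponential types of admissible functions.
\end{definition}

Since $\sin\pi z$ is admissible, $0\le\tau\le\pi$. The type does not depend on $Z$, and it is unchanged when $W$ is multiplied by a positive constant.

\begin{theorem}[Exponential-type classification for $R$]
\label{thm:main}
Let $W$ be balanced, and assume $r+2\cos\tau\ne0$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $R$ satisfies the Full-State Steering Criterion along some sequence.
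\item[\rm(ii)] $R$ is weakly mixing.
\item[\rm(iii)] $R$ is hypercyclic.
\item[\rm(iv)] $R$ does not have exponential escape.
\item[\rm(v)] $r+2\cos\tau<0$.
\end{enumerate}
\end{theorem}

\textbf{Proof sketch.}
We have seen that each of (i), (ii) and (iii) implies the next condition.

If $r+2\cos\tau>0$ and $r\le2$, some admissible function has all its frequencies in the expanding arc. We cut it off at distance $O(n)$ from the origin and apply the approximate inverse $a_n$. The gain is exponential in $n$, while the weights cost only $e^{o(n)}$ on this window. This gives \eqref{eq:escape}.

Conversely, suppose that $r<2$ and that steering fails. For every large $n$, Theorem~\ref{thm:dual} gives a sequence $\phi$ such that $\phi$ and $D^n\phi$ are dominated by $(M_k)$ and one of them is not small near the origin. On a long window, that one is close, up to signs, to an entire function of type at most $\sigma$, for any fixed $\sigma>\arccos(-r/2)$.

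These local functions need not form a normal family, since they can grow too fast at intermediate scales. At the largest scale where one of them reaches the growth rate $e^{s|z|}$, with $s>\sigma$, the maximum principle forces its modulus to be close to $e^{s|\operatorname{Im}z|}$ on a logarithmic scale. We can then divide by it on a circle and use a Cauchy integral to replace its inner part by a function constructed at a smaller scale. Induction and a passage to the limit give $\tau\le\arccos(-r/2)$.

Appendix~\ref{app:main} contains the full proof.
\hfill$\blacksquare$

\paragraph{A critical coupling.}
Normalize a balanced shift so that $r=1$. By Theorem~\ref{thm:main}, for $t>0$ the operator $I+tW$ is hypercyclic if $t<-2\cos\tau$ and is not if $t>-2\cos\tau$. Together with Theorem~\ref{thm:unbalanced}, this decides the hypercyclicity of $I+tW$ for every regular $W$ and all but at most one $t>0$. Outside that value, the answer is the same on all the spaces $\ell^p(\mathbb Z)$ and $c_0(\mathbb Z)$.

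\section{Computing the Type from the Weights}

\paragraph{Slowly varying weights.}
We consider weights satisfying
\begin{equation}
\label{eq:slow}
w_k\to r>0,\qquad k(w_{k+1}-w_k)\to0\qquad(|k|\to\infty).
\end{equation}
Define
\[
H_N=\sum_{k=1}^N\frac1k\log\frac{w_k}{w_{-k}},
\qquad
\Delta=\limsup_{m\to\infty}\,\sup_{N\ge m}\,(H_N-H_m)\in[0,\infty].
\]
Thus $\Delta$ measures the upward swings of $(H_N)$ that occur arbitrarily far out.

\begin{theorem}[Type formula]
\label{thm:formula}
If \eqref{eq:slow} holds, then $\tau=\min(\pi,\Delta/\pi)$. If also $r<2$, then $R$ is hypercyclic when
\[
\Delta>\pi\arccos(-r/2),
\]
and it is not hypercyclic when $\Delta<\pi\arccos(-r/2)$.
\end{theorem}

The formula is proved in Appendix~\ref{app:formula}. The second assertion then follows from Theorem~\ref{thm:main}.

\begin{corollary}[Series criterion]
\label{cor:series}
Assume \eqref{eq:slow} with $r<2$, and suppose that $w_k-w_{-k}$ is eventually nonnegative or eventually nonpositive as $k\to+\infty$. Then $R$ is hypercyclic if and only if
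\[
\sum_{k\ge1}\frac{w_k-w_{-k}}{k}=+\infty.
\]
\end{corollary}

\begin{proof}
The sequence $(H_N)$ is eventually monotone, and $\log(w_k/w_{-k})=(r^{-1}+o(1))(w_k-w_{-k})$. Hence $\Delta=\infty$ if the series diverges to $+\infty$, and $\Delta=0$ otherwise.
\end{proof}

\paragraph{Eigenvalues do not decide the question.}
For $a>0$, let $w_k=1+\operatorname{sgn}(k)(\log(|k|+2))^{-a}$. For every $a$, the spectrum of $W$ is the unit circle and consists of eigenvalues. By Corollary~\ref{cor:series}, $I+W$ is hypercyclic exactly when $a\le1$.

Next, for $A\ge0$, let
\[
w_k=1\quad(k\le2),
\qquad
\log w_k=\frac{A\cos(\log\log k)}{\log k}\quad(k\ge3).
\]
This shift has no eigenvalues. Here $H_N-A\sin(\log\log N)$ converges, so $\tau=\min(\pi,2A/\pi)$. Every critical coupling in $(0,2]$ therefore occurs. For example, when $A=3\pi^2/8$, the operator $I+tW$ is hypercyclic for $0<t<\sqrt2$ and is not for $t>\sqrt2$.

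\paragraph{Periodic and random weights.}
The Beurling--Malliavin theorem \citep{BM} states that if $\omega\ge0$ is Lipschitz on $\mathbb R$ and $\int\omega(x)(1+x^2)^{-1}dx<\infty$, then there are nonzero entire functions of arbitrarily small type with $|f|\le e^{-\omega}$ on $\mathbb R$.

\begin{corollary}[Small fluctuations]
If $W$ is balanced, $\inf_kw_k>0$, and $\sum_k\max(0,-\log M_k)/(1+k^2)<\infty$, then $I+tW$ has exponential escape for every $t>0$.
\end{corollary}

\begin{proof}
Take for $\omega$ the piecewise linear interpolation of $\max(0,-\log M_k)$. This gives $\tau=0$, and Theorem~\ref{thm:main} applies.
\end{proof}

This covers periodic weights, which are the bilateral lifts of wrapped shifts. It also applies almost surely to independent identically distributed weights in a compact subinterval of $(0,\infty)$, for which $\log M_k=O(|k|^{2/3})$.

\section{Conclusion}
For regular bilateral shifts, and away from one critical coupling, hypercyclicity of $I+W$ is equivalent to full-state steering with vanishing controls. In the balanced case it is decided by comparing the expanding arc with the type of the weights. The critical coupling and the nonregular shifts remain open.

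\newpage

\section*{Appendix}

\appendix

\section{Detailed Proof of Theorem~\ref{thm:main}}
\label{app:main}

Throughout the appendices, $z=x+iy$. We use the Phragm\'en--Lindel\"of principle and three standard facts about a sequence of subharmonic functions $v_j$ that is locally uniformly bounded above on a domain \citep[Chapter~3]{HormanderConvexity}.
\begin{enumerate}
\item[\rm(a)] If $v_j\ge0$, the upper regularization of $\limsup v_j$ is subharmonic.
\item[\rm(b)] If $\limsup v_j\le v$ with $v$ continuous, then $v_j\le v+o(1)$ locally uniformly (Hartogs' lemma).
\item[\rm(c)] If $\limsup v_j\le0$ and $v_j(z_j)\ge0$ at points $z_j$ converging in the domain, then $v_j\to0$ in $L^1_{\mathrm{loc}}$. This follows from compactness and the maximum principle.
\end{enumerate}

\subsection{Growth between the integers}

The first lemma is a version, for sequences of functions, of the classical fact that a function of type less than $\pi$ has the same exponential growth rate on the real line as on the integers.

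\begin{lemma}[Growth lemma]
\label{lem:growth}
Let $0<s<\pi$, $m_j\to\infty$ and $N_j/m_j\to\infty$. Suppose that the entire functions $g_j$ satisfy
\[
|g_j(z)|\le e^{s\max(|z|,m_j)}\quad(z\in\mathbb C),
\qquad
|g_j(k)|\le M_k\quad(|k|\le N_j).
\]
Then, for each fixed $A$, we have $\log|g_j(z)|\le s|y|+o(m_j)$ uniformly for $|z|\le Am_j$.
\end{lemma}

\begin{proof}
Choose $L_j\to\infty$ so slowly that $L_jm_j\le N_j$ and $\mu(L_jm_j)=o(m_j)$. The function
\[
h_j(z)=\frac{g_j(z)}{\sin\pi z}-\sum_{|k|\le L_jm_j}\frac{(-1)^kg_j(k)}{\pi(z-k)}
\]
is holomorphic for $|z|<L_jm_j$. At distance at least $1/4$ from $\mathbb Z$,
\[
|h_j(z)|\le Ce^{s\max(|z|,m_j)-\pi|y|}+e^{o(m_j)}.
\]
By the maximum principle, the same bound holds with a larger $C$ whenever $|z|\le L_jm_j-1$. Let $V$ be the upper regularization of $\limsup_jm_j^{-1}\log^+|h_j(m_jz)|$. It is subharmonic on $\mathbb C$, and
\[
0\le V(z)\le\max\bigl(0,\ s\max(|z|,1)-\pi|y|\bigr).
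\]
Thus $V\le s$ where $\pi|y|\ge s|z|$. The rest of the plane consists of two sectors of opening less than $\pi$, in which $V=O(1+|z|)$. By the Phragm\'en--Lindel\"of principle, $V$ is bounded above, and so it is constant. Since $V(i)=0$, we have $V=0$.

By (b) and the definition of $h_j$, it follows that $\log|g_j(z)|\le\pi|y|+o(m_j)$ for $|z|\le Am_j$. The upper regularization of $\limsup_jm_j^{-1}\log^+|g_j(m_jz)|$ therefore vanishes on $\mathbb R$. It is also at most $s\max(|z|,1)$. The Phragm\'en--Lindel\"of principle in each half-plane bounds it by $s|y|$, and (b) completes the proof.
\end{proof}

Taking a constant sequence, we see that an admissible function $f$ of type less than $\sigma<\pi$ satisfies
\begin{equation}
\label{eq:indicator}
\log|f(z)|\le\sigma|y|+o(|z|).
\end{equation}

\subsection{Escape from an admissible function}

\begin{proposition}
\label{prop:escape}
If $r+2\cos\tau>0$, then $R$ has exponential escape.
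\end{proposition}

\begin{proof}
The case $r>2$ is covered by Theorem~\ref{thm:unbalanced}(ii). Otherwise $\tau<\pi$, and we can choose $\tau<\sigma<\sigma_1<\pi$ with $r+2\cos\sigma_1>0$. Take an admissible $f$ of type less than $\sigma$. After multiplying it by $(\sin\epsilon z/\epsilon z)^2$ with $\epsilon$ small, we may assume that $\psi=(f(k))_k$ has $\|\psi\|_M<\infty$. By Carlson's theorem, a nonzero function of type less than $\pi$ cannot vanish on $\mathbb Z$, so $\psi\ne0$.

Let $N=Ln$, where the constant $L$ will be chosen below, and put
\[
\psi^{(n)}_k=f(k)e^{-k^2/N}\mathbf 1_{\{|k|\le N\}}.
\]
Then $\|\psi^{(n)}-\psi\|_M\to0$ and $|\widehat{\psi^{(n)}}|\le e^{\mu(N)}$. We claim that there is $c>0$, independent of $L$, such that for large $N$
\begin{equation}
\label{eq:offarc}
|\widehat{\psi^{(n)}}(\theta)|\le e^{-cN}\qquad(\sigma_1\le|\theta|\le\pi).
\end{equation}
Removing the truncation changes the Fourier series by $O(e^{-N/2})$. By Poisson summation, the untruncated series equals
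\[
\sum_{\xi\in\theta+2\pi\mathbb Z}\int_{\mathbb R}f(x)e^{-x^2/N}e^{ix\xi}\,dx,
\]
and every $\xi$ here has $|\xi|\ge\sigma_1$. Put $b=(\sigma_1-\sigma)/2$ and move the line of integration to $y=bN\operatorname{sgn}\xi$. By \eqref{eq:indicator}, the integral has modulus at most
\[
\exp\bigl(N(\sigma b+b^2-b|\xi|)+o(N)\bigr)
=\exp\bigl(-Nb^2-Nb(|\xi|-\sigma_1)+o(N)\bigr),
\]
uniformly in $\xi$. Summing proves \eqref{eq:offarc}.

Take $a_n,b_n,C,\gamma$ from Lemma~\ref{lem:inverse}, and choose $L$ with $cL\ge C+\gamma$. Define $\phi^{(n)}$ by $\widehat{\phi^{(n)}}=a_n\widehat{\psi^{(n)}}$. Then $\psi^{(n)}-D^n\phi^{(n)}$ has transform $b_n\widehat{\psi^{(n)}}$. Both transforms are bounded by $e^{-\gamma n+o(n)}$ on the whole circle, and both sequences are supported in $|k|\le(L+C)n$. Since $\mu((L+C)n)=o(n)$, their norms $\|\cdot\|_M$ are at most $e^{-\gamma n+o(n)}$. This proves \eqref{eq:escape}.
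\end{proof}

\subsection{Local functions from the failure of steering}

\begin{lemma}[Local functions]
\label{lem:local}
Let $r<2$ and $\arccos(-r/2)<\sigma<\pi$. Suppose that the Full-State Steering Criterion fails along every sequence. Then there are $K,c,N_0>0$ and, for every real $N\ge N_0$, an entire function $g_N$, real on $\mathbb R$, such that
\begin{equation}
\label{eq:local}
|g_N(z)|\le e^{\sigma|y|+\delta_NN},
\qquad
|g_N(k)|\le M_k\ \ (|k|\le N),
\qquad
\max_{|k|\le K}|g_N(k)|\ge c.
\end{equation}
Here $\delta_N>0$ is bounded and tends to zero.
\end{lemma}

\begin{proof}
There is $K$ with $\liminf_n\max_{|k|\le K}\varepsilon_n(k)>0$. Otherwise a diagonal sequence would satisfy Theorem~\ref{thm:dual}(iii). Hence, for some $c_0>0$ and every large $n$, there are sequences $\phi$ and $\psi=D^n\phi$ with $|\phi_k|,|\psi_k|\le M_k$, one of which has modulus at least $c_0$ at some $|k|\le K$.

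Given a large $N$, use these sequences for $n=\lceil\sqrt{N\mu(2N)}\,\rceil$. Then
\[
\mu(2N)=o(n),\qquad n=o(N).
\]
Let $\Phi$ and $\Psi$ be the transforms of the restrictions of $\phi$ and $\psi$ to $[-2N,2N]$. Their moduli are at most $e^{\mu(2N)}$.

Suppose that $\psi$ is the sequence that is not small. For $|k|\le N$,
\[
\psi_k=\frac1{2\pi}\int_{-\pi}^{\pi}\lambda^n\Phi\,e^{-ik\theta}d\theta.
\]
Since $|\lambda|<1$ on $\sigma\le|\theta|\le\pi$, the function
\[
g(z)=\frac1{2\pi}\int_{-\sigma}^{\sigma}\lambda^n\Phi\,e^{-iz\theta}d\theta
\]
satisfies $|g(k)-\psi_k|\le e^{-\gamma'n}$ for $|k|\le N$, with a fixed $\gamma'>0$.

Suppose instead that $\phi$ is the sequence that is not small. Apply Lemma~\ref{lem:inverse} with $\sigma_1=\pi/2$, and put $G=a_n\Psi+b_n\Phi$. As $a_n$ and $b_n$ have degree $o(N)$, the $k$th coefficient of $G$ is $\phi_k$ for $|k|\le N$. Moreover, $G$ is exponentially small in $n$ on $|\theta|\le\pi/2$. Hence
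\[
g(z)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}G(\pi+\theta)e^{-iz\theta}d\theta
\]
satisfies $|(-1)^kg(k)-\phi_k|\le e^{-\gamma'n}$ for $|k|\le N$, after decreasing $\gamma'$ if necessary.

Since $\sigma>\pi/2$, in both cases $|g(z)|\le e^{\sigma|y|+O(n)}$. For large $N$ we have $e^{-\gamma'n}\le e^{-\mu(N)}\le M_k$ for $|k|\le N$. Thus $|g(k)|\le2M_k$ on this window, and $\max_{|k|\le K}|g(k)|\ge c_0/2$. Put $g^\#(z)=\overline{g(\bar z)}$. One of $(g+g^\#)/4$ and $(g-g^\#)/(4i)$ satisfies \eqref{eq:local} with $c=c_0/8$.
\end{proof}

\subsection{Gluing across scales}

\begin{proposition}[Local-to-global principle]
\label{prop:glue}
Let $0<\sigma<\pi$. If functions $g_N$ as in Lemma~\ref{lem:local} exist for all $N\ge N_0$, then $\tau\le\sigma$.
\end{proposition}

\begin{proof}
Fix $s\in(\sigma,\pi)$ and put $\kappa=(s-\sigma)/4$. We show that $\tau\le s+4\kappa$, and the result follows on letting $s\to\sigma$. We may assume $N_0\ge\max(1,K,4/c^2)$.

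\medskip\noindent
\textit{Step 1: the last scale of fast growth.}
Let $m=m(N)$ be the largest $t\ge1$ for which $\max_{|z|=t}|g_N(z)|\ge e^{st}$, with $m=1$ if there is none. The first bound in \eqref{eq:local} gives $m\le\max(1,\delta_NN/(s-\sigma))=o(N)$. By the maximum principle,
\begin{equation}
\label{eq:radial}
|g_N(z)|\le e^{s\max(|z|,m)}.
\end{equation}
If $m(N)$ stays bounded along some sequence $N\to\infty$, Montel's theorem gives an admissible function of type at most $s$. We may therefore assume that $m(N)\to\infty$.

\medskip\noindent
\textit{Step 2: a lower bound on a circle.}
Put $v_N(z)=m^{-1}\log|g_N(mz)|$. By Lemma~\ref{lem:growth},
\begin{equation}
\label{eq:upper}
v_N(z)\le s|y|+o(1)\quad\text{locally uniformly}.
\end{equation}
There is a point $z_N$ with $|z_N|=1$ and $v_N(z_N)=s$. Since $g_N$ is real on $\mathbb R$, we may take $\operatorname{Im}z_N\ge0$, and then \eqref{eq:upper} forces $z_N\to i$. Apply (c) to $v_N-sy$ in the upper half-plane. By symmetry, $v_N\to s|y|$ in $L^1_{\mathrm{loc}}(\mathbb C\setminus\mathbb R)$.

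We use Cartan's minimum modulus theorem \citep[Chapter~I, Theorem~11]{Levin}. If $G$ is holomorphic on $|z|\le2e\varrho$, $G(0)=1$ and $0<\eta<1$, then
\[
\log|G(z)|\ge-\Bigl(2+\log\frac{3e}{2\eta}\Bigr)\max_{|\zeta|=2e\varrho}\log|G(\zeta)|
\]
for $|z|\le\varrho$ outside discs whose radii have sum at most $4\eta\varrho$.

Fix a small $\epsilon>0$. For large $N$, the annulus $m\le|z|\le2m$ is covered by $O(\epsilon^{-2})$ discs of radius $\epsilon m$ whose centers $a$ satisfy $\log|g_N(a)|\ge s|\operatorname{Im}a|-\epsilon m$. By \eqref{eq:upper}, $\log|g_N/g_N(a)|\le O(\epsilon m)$ on the concentric discs of radius $2e\epsilon m$. Cartan's theorem with $\eta=\epsilon^2$ gives
\[
\log|g_N(z)|\ge s|y|-O\bigl(\epsilon\log(1/\epsilon)\,m\bigr)
\]
in the annulus, outside discs of total radius $O(\epsilon m)$. Taking $\epsilon$ small enough, we find for each large $N$ a radius $\rho\in[m,2m]$ such that
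\begin{equation}
\label{eq:lower}
\operatorname{dist}(\rho,\mathbb Z)\ge\tfrac14,
\qquad
\log|g_N(z)|\ge s|y|-\kappa m/4\quad(|z|=\rho).
\end{equation}

\medskip\noindent
\textit{Step 3: the induction hypothesis.}
Put
\[
\delta_N'=\max\bigl(\delta_N,\ s(2m(N)+1)/N\bigr),
\qquad
\Lambda_N(t)=st+4\kappa t(1-t/N).
\]
Then $\delta_N'\to0$. We construct entire functions $f_N$, $N\ge N_0$, such that
\begin{align}
|f_N(z)|&\le e^{\sigma|y|+\delta_N'N}&&(z\in\mathbb C),\label{eq:I1}\\
|f_N(k)|&\le(2-1/N)M_k&&(|k|\le N),\label{eq:I2}\\
\max_{|k|\le K}|f_N(k)|&\ge c/2+N^{-1/2},\label{eq:I3}\\
|f_N(z)|&\le(B-1/N)e^{\Lambda_N(|z|)}&&(|z|\le N),\label{eq:I4}
\end{align}
with $B$ independent of $N$.

Choose $N_1$ so large that, for $N>N_1$, we have \eqref{eq:lower}, $N_0\le2m(N)\le N/2$, and the estimates of Step~4 that need $m(N)$ to be large. None of these requirements involves $B$. For $N\le N_1$, take $f_N=g_N$, and choose $B\ge2$ so that \eqref{eq:I4} holds in this range. For $N>N_1$, we may assume by induction over dyadic ranges that $f_{2m}$ has been constructed.

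\medskip\noindent
\textit{Step 4: replacing the inner part of $g_N$.}
Set $F(z)=f_{2m}(z)e^{-\kappa z^2/m}$. On $|z|=\rho$, \eqref{eq:lower} and \eqref{eq:I1} give
\[
\log\Bigl|\frac{F(z)}{g_N(z)}\Bigr|
\le-4\kappa|y|+\frac{\kappa(y^2-x^2)}{m}+\frac{\kappa m}4+2m\delta_{2m}'
\le-\frac{\kappa m}2.
\]
The last inequality uses $4|y|\ge2y^2/m$, $x^2+y^2\ge m^2$ and $\delta'_{2m}\le\kappa/8$. Define
\[
\mathcal C(z)=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{F(\zeta)}{g_N(\zeta)}\frac{d\zeta}{\zeta-z},
\qquad
f_N=
\begin{cases}
F-g_N\mathcal C,&|z|<\rho,\\
-g_N\mathcal C,&|z|>\rho.
\end{cases}
\]
The quotient $F/g_N$ is holomorphic near the circle and equals the jump of $\mathcal C$ across it. Hence $f_N$ extends to an entire function. At distance at least $1/4$ from the circle, and in particular at every integer,
\[
|\mathcal C(z)|\le8me^{-\kappa m/2}\le e^{-\kappa m/3}\le\frac1{4m}.
\]

For $|z|\ge\rho+1/4$ we have $|f_N|\le e^{-\kappa m/3}|g_N|$. By \eqref{eq:radial} and the maximum principle, $|f_N|\le e^{-\kappa m/3+s(\rho+1/4)}$ for $|z|\le\rho+1/4$. These two bounds give \eqref{eq:I1}. They also give $|f_N(z)|\le e^{s|z|}$ for $|z|\ge\rho-1/4$, which implies \eqref{eq:I4} there.

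For $|z|\le\rho-1/4$, \eqref{eq:upper} gives $|g_N\mathcal C|\le e^{s|z|}/(4m)$. Since $N\ge4m$,
\[
\Lambda_{2m}(t)+\kappa t^2/m\le\Lambda_N(t).
\]
It follows that
\[
|f_N(z)|\le\Bigl(B-\frac1{2m}+\frac1{4m}\Bigr)e^{\Lambda_N(|z|)}\le\Bigl(B-\frac1N\Bigr)e^{\Lambda_N(|z|)},
\]
which completes \eqref{eq:I4}.

At integers with $\rho<|k|\le N$, we have $|f_N(k)|\le M_k$. At integers with $|k|<\rho$, we have $|f_N(k)|\le(2-\frac1{2m}+\frac1{4m})M_k$. This proves \eqref{eq:I2}. Finally, $|f_N(k)-f_{2m}(k)|=O(1/m)$ for $|k|\le K$, with a constant that depends only on $\kappa$, $K$ and the weights. Since $(2m)^{-1/2}-N^{-1/2}\ge m^{-1/2}/5$, this proves \eqref{eq:I3}.

\medskip\noindent
\textit{Step 5: passage to the limit.}
By \eqref{eq:I4} and Montel's theorem, $f_N$ converges locally uniformly along some sequence $N\to\infty$ to an entire function $f$ with $|f(z)|\le Be^{(s+4\kappa)|z|}$. By \eqref{eq:I2} and \eqref{eq:I3}, $f/2$ is admissible.
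\end{proof}

\subsection{Completion of the proof}

\textit{(iv) implies (v).}
This is Proposition~\ref{prop:escape}, since $r+2\cos\tau\ne0$.

\medskip\noindent
\textit{(v) implies (i).}
Condition (v) means that $r<2$ and $\tau>\arccos(-r/2)$. Choose $\sigma$ strictly between these two angles. If (i) failed, Lemma~\ref{lem:local} and Proposition~\ref{prop:glue} would give $\tau\le\sigma$, a contradiction. The other implications were noted in Section~2.
\hfill$\blacksquare$

\section{Proof of the Type Formula in Theorem~\ref{thm:formula}}
\label{app:formula}

\subsection{A modified Poisson integral}

Call $\omega\in C^2(\mathbb R)$ \emph{$\eta$-flat} if it vanishes near $0$ and satisfies $|\omega'(t)|\le\eta$ and $|t\omega''(t)|\le\eta$. Then $|\omega(t)|\le\eta|t|$. Put
\[
J_\omega(t)=\int_0^t\frac{\omega(x)+\omega(-x)}{x^2}\,dx,
\qquad
\Pi_\omega(z)=\frac{|y|}\pi\int_{\mathbb R}\omega(t)\Bigl(\frac1{|t-z|^2}-\frac1{t^2}\Bigr)dt.
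\]
The function $\Pi_\omega$ is even in $y$, is harmonic off $\mathbb R$, and extends continuously by $\omega$ to $\mathbb R$.

\begin{lemma}
\label{lem:poisson}
If $\omega$ is $\eta$-flat, then for $y>0$, with absolute implied constants,
\[
\partial_x\Pi_\omega=O(\eta),
\qquad
\partial_y\Pi_\omega=-\frac{J_\omega(|z|)}\pi+O(\eta),
\qquad
\Pi_\omega=-\frac{yJ_\omega(|z|)}\pi+O(\eta|z|).
\]
\end{lemma}

\begin{proof}
The kernel is $\pi^{-1}\operatorname{Im}\bigl((t-z)^{-1}-zt^{-2}\bigr)$. Fix $\rho=|z|$. Use smooth cutoffs at scale $\rho$ to write $\omega=\omega_0+\omega_1+\omega_2$, with supports in $|t|\le\rho/2$, in $\rho/4\le|t|\le4\rho$ and in $|t|\ge2\rho$.

On the support of $\omega_2$, the gradient of the kernel is $O(\rho|t|^{-3})$, so this part contributes $O(\eta)$. On the support of $\omega_0$, the gradient of $(t-z)^{-1}$ is $O(\rho^{-2})$, which also contributes $O(\eta)$. The ordinary Poisson integral of $\omega_1$ has gradient $O(\eta)$, because $\rho^{-1}\omega_1(\rho\,\cdot)$ has $C^2$ norm $O(\eta)$ and support in $[-4,4]$. The remaining term is $-(y/\pi)\int(\omega_0+\omega_1)t^{-2}dt$, and this integral is $J_\omega(\rho)+O(\eta)$. This proves the gradient estimates.

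For the last estimate, integrate from $x$ to $x+iy$. Use $|J_\omega(|x+it|)-J_\omega(|z|)|\le2\eta\log(y/t)$ for $0<t<y$.
\end{proof}

\subsection{Interpolating the weights}

Assume \eqref{eq:slow}. Interpolate $\log M_k$ linearly and convolve with a fixed smooth, compactly supported probability density. The resulting function $\omega$ satisfies
\[
\omega(k)=\log M_k+O(1),\qquad \omega'(t)\to0,\qquad t\omega''(t)\to0.
\]
Put $E_k=\sum_{j=1}^k\log(w_j/w_{-j})=o(k)$. Then $\omega(t)+\omega(-t)=-E_k+O(1)$ for $k\le t\le k+1$. Summation by parts gives
\[
H_N-H_m=\sum_{k=m}^{N-1}\frac{E_k}{k(k+1)}+\frac{E_N}N-\frac{E_m}m.
\]
Given $\eta>0$, multiply $\omega$ by $\chi(|t|/t_0)$, where $\chi$ is a fixed smooth function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For large $t_0$ the new function, still called $\omega$, is $\eta$-flat and retains the properties above. Moreover,
\begin{equation}
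\label{eq:JH}
J_\omega(m)-J_\omega(N)=H_N-H_m+o(1)
\qquad(m\to\infty,\ N\ge m).
\end{equation}
If $\Delta<\infty$, a large $t_0$ also ensures that
\begin{equation}
\label{eq:drops}
J_\omega(t)-J_\omega(t')\le\Delta+\eta\qquad(0<t\le t').
\end{equation}

\subsection{The upper bound}

We know that $\tau\le\pi$. Assume $\Delta<\infty$; we show that $\tau\le\Delta/\pi$.

The function $\xi\mapsto\max_{t\le e^\xi}J_\omega(t)$ is nondecreasing, is $2\eta$-Lipschitz, and vanishes near $-\infty$. Let $T$ be its convolution with a fixed smooth probability density supported in $[-1,1]$. Then $T'\ge0$, and $T',T'',T'''$ are $O(\eta)$. Hence
\[
\widetilde\omega(t)=\omega(t)-\tfrac12|t|\,T'(\log|t|)
\]
is $O(\eta)$-flat and satisfies $\widetilde\omega\le\omega$. We have $J_{\widetilde\omega}(t)=J_\omega(t)-T(\log t)$, so \eqref{eq:drops} gives
\[
-\Delta-3\eta\le J_{\widetilde\omega}\le2\eta.
\]
By Lemma~\ref{lem:poisson}, for a large absolute constant $C$, the function $U=\Pi_{\widetilde\omega}+C\eta|y|$ is Lipschitz and has $\partial_yU\ge0$ for $y>0$. It is even in $y$ and harmonic off $\mathbb R$, so Green's formula shows that it is subharmonic on $\mathbb C$. Also
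\[
U(x)\le\omega(x),\qquad U(z)\le(\Delta/\pi+O(\eta))|z|.
\]
By H\"ormander's theorem \citep[Theorem~4.4.4]{HormanderSCV}, for any continuous subharmonic $U$ there is an entire $f\not\equiv0$ with $\int_{\mathbb C}|f|^2e^{-2U}(1+|z|^2)^{-3}<\infty$. As $U$ is Lipschitz, the mean value inequality gives $|f(z)|\le C'(1+|z|)^3e^{U(z)}$. A constant multiple of $f(z)(\sin\eta z/z)^3$ is therefore admissible, and its type is at most $\Delta/\pi+O(\eta)$. Let $\eta\to0$.

\subsection{The lower bound}

Suppose that $f$ is admissible and has type less than $\sigma<\min(\pi,\Delta/\pi)$. We derive a contradiction. Fix $\sigma<\sigma'<\sigma''<\Delta/\pi$.

We first extend the bound on $f$ from $\mathbb Z$ to $\mathbb R$. For real $x$ with $|x|$ large, put
\[
F(\zeta)=f(\zeta)\exp\Bigl(-\omega'(x)(\zeta-x)-\frac{(\zeta-x)^2}{|x|}\Bigr),
\qquad b=\frac{\pi-\sigma}2.
\]
For $x\notin\mathbb Z$, integrate $F(\zeta)/((\zeta-x)\sin\pi\zeta)$ around the strip $|\operatorname{Im}\zeta|\le b|x|$. The residue theorem and \eqref{eq:indicator} give
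\[
f(x)=\sum_kF(k)\frac{\sin\pi(x-k)}{\pi(x-k)}+O\bigl(e^{-b^2|x|/2}\bigr).
\]
For large $|x|$ and every $k$,
\[
\omega(k)-\omega(x)-\omega'(x)(k-x)\le\frac{(k-x)^2}{2|x|}.
\]
This follows from $t\omega''(t)\to0$ when $|k-x|\le|x|/2$, and from $\omega'(t)\to0$ otherwise. Therefore $|f(x)|\le C(1+|x|)^{1/2}e^{\omega(x)}$ on $\mathbb R$. Multiply $f$ by a small constant times $\sin((\sigma'-\sigma)z)/z$. The new function, still called $f$, satisfies
\[
\log|f(x)|\le\omega(x)\quad(x\in\mathbb R),
\qquad
\log|f(z)|\le\sigma'|y|+o(|z|).
\]

By \eqref{eq:JH}, there are arbitrarily large $m\le N$ with $J_\omega(m)-J_\omega(N)\ge\pi\sigma''$. The function
\[
\log|f(z)|-\Pi_\omega(z)-\Bigl(\sigma'+\frac{J_\omega(N)}\pi\Bigr)|y|
\]
is subharmonic in the upper and lower half-discs of radius $N$. It is nonpositive on the diameter, and by Lemma~\ref{lem:poisson} it is at most $O(\eta N)$ on the semicircles. The harmonic measure of a semicircle at a point with $|z|=m$ is $O(m/N)$. Hence the function is at most $O(\eta m)$ on $|z|=m$. Applying Lemma~\ref{lem:poisson} again,
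\[
\log|f(z)|\le-(\sigma''-\sigma')|y|+O(\eta m)\qquad(|z|=m),
\]
with an absolute implied constant. If $\eta$ is small enough, the mean of $\log|f|$ over these circles tends to $-\infty$. This is impossible, because $f\not\equiv0$ and the mean is nondecreasing in the radius. Thus $\tau\ge\min(\pi,\Delta/\pi)$.
\hfill$\blacksquare$

\end{document}
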